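\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Sig}{\mathrm{Sig}}
\newcommand{\Clu}{\mathrm{Clu}}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\Hide}{\mathrm{Hide}}

\title{Tight Revenue Bounds for Hiding Item Attributes,\\
With and Without Disjoint Bundles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An item with $k$ attributes, taking $2\le C_1\le\dots\le C_k$ values, is sold by a
second-price auction to bidders whose valuations are known. The auctioneer can
hide attributes but cannot send any other signal. Guo and Deligkas asked how much
revenue this restriction costs, and showed that it can cost a factor approaching
$2$. In their model the announced bundles must be disjoint, and the worst-case
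factor against optimal signaling is then exactly $1+\sum_j(C_j-1)$. Our main
results determine how far this improves when bundles may overlap and the
auctioneer commits to an arbitrary, possibly randomized, rule for choosing what
to hide. For every list of sizes, the worst-case factor lies between $D$ and
$D+2$, where
\[D=\max_j\frac{C_j-1}{2^{j-1}}.\]
When all sizes equal $C$, the factor tends to $\max\{3/2,\,C-1\}$ as $k$ grows.
For deterministic rules it is $\Theta(D)$. All upper bounds are achieved in time
polynomial in the numbers of bidders and instantiations.
\end{abstract}

\section{Introduction}

An advertiser who is told everything about a visitor bids only for the visitors
she wants. This is good for welfare, but it can leave a second-price auction with
a single serious bidder. The publisher thus has a reason to withhold some of what
he knows. Ghosh et al.~\cite{GNS} modeled this as {\em clustering} the possible
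instantiations of the item into bundles, and found a clustering with half of the
optimal revenue and half of the optimal welfare. Emek et al.~\cite{EFGPT} and Bro
Miltersen and Sheffet~\cite{MS} allowed randomized {\em signaling}, and showed
that for known valuations a linear program gives the optimal scheme.

Guo and Deligkas~\cite{GD} pointed out that a website cannot sensibly announce an
arbitrary cluster. What it can do is to report some attributes of the visitor and
omit the rest. They called the resulting bundles {\em natural}, proved that the
best partition into natural bundles is NP-hard to find, and proposed heuristics.
They closed by asking how much revenue is lost by insisting on natural bundles.
They gave an example where the loss approaches a factor of $2$, and no upper
bound.

Their model makes two demands: bundles are natural, and bundles are disjoint. The
reason given for the second is that otherwise it would be unclear which
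attributes to hide. But the auctioneer can simply specify this. Consider three
binary attributes:
\begin{itemize}
\item Device: Desktop ($0$), Mobile ($1$)
\item Visit: Returning ($0$), New ($1$)
\item Region: Domestic ($0$), Foreign ($1$)
\end{itemize}
Four advertisers each want one kind of visitor, namely $(0,0,0)$, $(1,0,0)$,
$(0,1,0)$ and $(0,0,1)$, and each has expected value $1$. Every natural bundle
that interests two of them contains $(0,0,0)$, so disjoint bundles earn at most
$1$. Now let the website announce $(?,0,0)$ for the first two kinds and $(0,?,?)$
for the last two. Every announcement is true and merely omits attributes, and the
revenue is $2$. We call such a policy a {\em disclosure rule}. As in all the
signaling work above, the bidders know the rule and take it into account.

In this paper we find the limit of what hiding attributes can achieve. We assume
known valuations throughout, and measure the worst-case ratio between the optimal
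signaling revenue and the optimal revenue from hiding attributes. Let the
attribute sizes be $2\le C_1\le\dots\le C_k$.
\begin{itemize}
\item With disjoint bundles, the ratio is exactly $1+\sum_j(C_j-1)$. For binary
attributes, the factor $2$ of \cite{GD} against clustering becomes $k-O(\log k)$
(Theorem~\ref{thm:disjoint}). This is elementary and serves as our baseline.
\item With randomized disclosure rules, the ratio is between $D$ and $D+2$, where
$D=\max_j(C_j-1)/2^{j-1}$ (Theorem~\ref{thm:main}).
\item If all sizes equal $C$, this ratio tends to $3/2$ for $C=2$ and to $C-1$ for
$C\ge3$ as $k$ grows. It equals $C-1$ whenever $C\ge4$ and $k\ge3$
(Theorems~\ref{thm:equal} and~\ref{thm:binary}).
\item With deterministic disclosure rules, the ratio is still $\Theta(D)$
(Theorem~\ref{thm:det}).
\end{itemize}
So for binary attributes, all but a constant factor of the loss is due to
disjointness. The two models also react to extra attributes in opposite ways.
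With disjoint bundles, every new attribute raises the worst-case loss. With
overlap, a lone attribute of size $C$ costs a factor of at least $C-1$, but the
factor is at most $3$ once it is accompanied by $\lceil\log_2(C-1)\rceil$ binary
attributes. Our randomized rules also keep half of the optimal welfare. They thus
recover a guarantee of the kind in \cite{GNS}, whose construction, as noted in
\cite{GD}, does not give natural bundles.

Besides \cite{GD}, the closest work is by Dughmi, Immorlica and Roth~\cite{DIR}.
Their {\em bipartite signaling} model allows each item a given set of signals, and
they give truthful tuples of attributes as an example. So disclosure rules are a
case of their model. Their results on it approximate the best {\em constrained}
scheme for welfare, and they treat revenue when the number of signals is bounded.
We compare with the {\em unconstrained} optimum. Revealing a few features has also
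been studied for welfare in auctions~\cite{DIOT} and for a single decision
maker~\cite{GS}. We know of no published bound on the revenue cost of disclosure
rules. We borrow from \cite{GNS,MS} the idea of setting the winners of different
instantiations against each other. From \cite{MS} we also take the benchmark in
Lemma~\ref{lem:bench}(b), and the device of one very high value that supports
many signals.

\section{Model Description}

We follow the notation of \cite{GD}. Attribute $j$ takes values in
$\{0,\dots,C_j-1\}$, where $2\le C_1\le\dots\le C_k$. The set of instantiations is
$\Omega$, and $m=|\Omega|$. A {\em natural bundle} gives each attribute either a
value or the symbol $?$, and we identify it with the set of instantiations that
match it. The set $\mathcal B$ of natural bundles has at most $m^2$ elements. It
includes $\Omega$ itself and the {\em unit} bundles, which hide nothing. If $b$
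hides attribute $j$, then the bundles $b|_j^c$, obtained by setting this
attribute to $c$, are its {\em children} by $j$.

There are $n\ge2$ bidders. Bidder $i$ has a known value $v_i(\omega)\ge0$ for
$\omega$, with the probability of $\omega$ factored in. For any such profile $u$,
let $u_i(b)=\sum_{\omega\in b}u_i(\omega)$, and let
$\mu^u_1(b)\ge\mu^u_2(b)\ge\cdots$ be these numbers in sorted order, followed by
zeros. We drop the superscript when the profile is clear.

\begin{definition}
A {\em signaling scheme} sends signal $g$ with probability $\varphi(\omega,g)$ when
the instantiation is $\omega$. Bidder $i$'s {\em bid} on $g$ is
$\sum_\omega\varphi(\omega,g)v_i(\omega)$.\footnote{This is her conditional expected
value times the probability of $g$.} The revenue is the sum over signals of the
second highest bid. A {\em disclosure rule} is a signaling scheme whose signals
are natural bundles, with $\varphi(\omega,b)>0$ only if $\omega\in b$.
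\end{definition}

A clustering is a deterministic signaling scheme. An {\em attribute hiding
scheme}, in the sense of \cite{GD}, is a partition of $\Omega$ into natural
bundles. We write $\Sig$, $\Clu$, $\Dis$ and $\Hide$ for the optimal revenues of
signaling schemes, clusterings, disclosure rules and attribute hiding schemes. The
{\em price of disclosure} $P=P(C_1,\dots,C_k)$ is the supremum of $\Sig/\Dis$ over
all $n$ and all valuations with $\Sig>0$. Polynomial time means polynomial in $m$,
$n$ and the length of the values.

Let $t(\omega)$ and $s(\omega)$ be the highest and second highest values for
$\omega$. Fix a bidder $o(\omega)$ with the highest value, and call her the
{\em owner} of $\omega$. The optimal welfare is $W=\sum_\omega t(\omega)$, and
revealing everything earns $R=\sum_\omega s(\omega)$.

\begin{lemma}\label{lem:bench}
(a) $\Sig\le(W+R)/2$. (b) For every bidder $a$,
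\[\Sig\le\sum_\omega\max_{i\ne a}v_i(\omega)
=\sum_{o(\omega)\ne a}t(\omega)+\sum_{o(\omega)=a}s(\omega).\]
\end{lemma}
\begin{proof}
On each signal, the second highest bid is at most the average of the top two bids,
and any two bidders' values for $\omega$ sum to at most $t(\omega)+s(\omega)$. It is
also at most the highest bid of a bidder other than $a$. Sum over the signals.
\end{proof}

\begin{lemma}\label{lem:split}
For every profile, and every $b$ that hides attribute $j$,
\[\sum_c\mu_1(b|_j^c)-\mu_1(b)\le\mu_2(b)+\dots+\mu_{C_j}(b).\]
\end{lemma}
\begin{proof}
Pick a top bidder in each child. At most $C_j$ bidders are picked, and each
contributes at most her value for $b$ to the sum.
\end{proof}

Suppose we reveal the attributes in an order $j_1,\dots,j_k$. Let $\mathcal B_l$ be
the partition into the bundles that reveal exactly $j_1,\dots,j_l$. Summing
Lemma~\ref{lem:split} gives
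\begin{equation}\label{eq:chain}
\sum_\omega\mu_1(\omega)-\mu_1(\Omega)\le
\sum_{l=0}^{k-1}\ \sum_{b\in\mathcal B_l}\ \sum_{r=2}^{C_{j_{l+1}}}\mu_r(b).
\end{equation}

\section{Disjoint Bundles}

We start with the original model.

\begin{theorem}\label{thm:disjoint}
The supremum of $\Sig/\Hide$ is $N=1+\sum_j(C_j-1)$. For binary attributes, the
supremum of $\Clu/\Hide$ is between $k-\lceil\log_2k\rceil$ and $k+1$.
\end{theorem}
\begin{proof}
Let $a$ have the highest value for $\Omega$. We have
$\max_{i\ne a}v_i(\omega)\le t(\omega)+s(\omega)-v_a(\omega)$, so
Lemma~\ref{lem:bench}(b) gives $\Sig\le R+W-\mu_1(\Omega)$. Now $R\le\Hide$, and
each $\mathcal B_l$ is an attribute hiding scheme. By \eqref{eq:chain},
$\Sig\le N\cdot\Hide$.

For the lower bound, take the $N$ instantiations with at most one nonzero
attribute. Each has its own bidder, who values it at $1$. One more bidder values
the all-zero instantiation at $H\ge N$. All other values are $0$. A natural bundle
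containing two of the $N$ instantiations contains the all-zero one. So only one
bundle of a partition earns anything, and $\Hide\le1$. A signaling scheme can pool
each of the other $N-1$ instantiations with a $1/H$ fraction of the all-zero one,
and reveal what remains. This earns $N-(N-1)/H$, which tends to $N$.

For clustering, let $r=k-\lceil\log_2k\rceil$ and $M=2^{k-r}\ge r$. Bidder
$i\in\{1,\dots,r\}$ has value $1$ for each of the $M$ instantiations that begin with
the $i$-th unit vector of length $r$. Bidder $0$ has value $M$ for each of the $M$
instantiations that begin with $r$ zeros. Clustering all of bidder $i$'s
instantiations with one of bidder $0$'s, for every $i$, earns $rM$. A natural
bundle that interests two bidders has only $0$ and $?$ in its first $r$ positions.
If it contains $z$ of bidder $0$'s instantiations, then every other bidder values
it at $0$ or $z$. Hence $\Hide\le M$.
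\end{proof}

\section{Lower and Upper Bounds for Disclosure Rules}

We now allow overlap. Recall that $D=\max_j(C_j-1)/2^{j-1}$, so $D\ge1$.

\begin{theorem}\label{thm:main}
For all attribute sizes, $D\le P\le D+2$. A disclosure rule with revenue at least
$\Sig/(D+2)$ and welfare at least $W/2$ can be found in polynomial time.
\end{theorem}

The lower bound comes from an instance in which few announcements are of any use.

\begin{prop}\label{prop:lower}
There is an instance with $\Sig\ge D\cdot\Dis>0$ and $\Clu\ge(D/2)\cdot\Dis$.
\end{prop}
\begin{proof}
Let $j$ attain the maximum in $D$. For $0\le c<C_j$, let
$\omega_c=(0,\dots,0,c,\dots,c)$, with $j-1$ leading zeros. Bidder $0$ values
$\omega_0$ at $C_j-1$, and bidder $c\ge1$ values $\omega_c$ at $1$. All other values
are $0$. Pooling each $\omega_c$ with an equal share of $\omega_0$ earns $C_j-1$.
Clustering the $\omega_c$ in pairs earns at least $(C_j-1)/2$.

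Under a disclosure rule, a bundle earns something only if it contains two of the
$\omega_c$. It must then hide attributes $j$ to $k$, and have $0$ or $?$ in each
earlier position. There are $2^{j-1}$ such bundles, and each earns at most $1$.
\end{proof}

The upper bound rests on an inequality. It says that the welfare gained by
revealing everything is at most $D$ times the sum of the second highest values of
{\em all} natural bundles. For a profile $u$ and a real $x\ge0$, let
\[F(u)=\sum_{b\in\mathcal B}\mu^u_2(b),\qquad
L_u(x)=\int_1^{1+x}\mu^u_{\lceil z\rceil}(\Omega)\,dz.\]
For integer $x$, we have $L_u(x)=\mu_2(\Omega)+\dots+\mu_{x+1}(\Omega)$. In general,
$L_u(x)$ is the maximum of $\sum_iy_iu_i(\Omega)$ over weights $y_i\in[0,1]$ that sum
to at most $x$ and vanish on a given top bidder.

\begin{lemma}\label{lem:key}
Let $k\ge0$, and let $d>0$ satisfy $C_j-1\le2^{j-1}d$ for all $j\le k$. For every
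profile $u$,
\begin{align}
L_u(2^kd)&\le d\,F(u),\label{eq:key1}\\
\sum_\omega\mu_1(\omega)-\mu_1(\Omega)&\le d\,F(u).\label{eq:key2}
\end{align}
\end{lemma}
\begin{proof}
We use induction on $k$. For $k=0$ there is one instantiation and one bundle. Then
$L_u(d)\le d\mu_2(\Omega)=dF(u)$, and the left side of \eqref{eq:key2} is $0$.

Let $k\ge1$ and $x=2^{k-1}d$, so that $C_k\le1+x$. We form profiles on the first
$k-1$ attributes in two ways. The profile $\bar u$ sums $u$ over the values of
attribute $k$, and the profile $u^c$ fixes this attribute to $c$. A bundle either
hides attribute $k$ or fixes it, so
\begin{equation}\label{eq:F}
F(u)=F(\bar u)+\sum_cF(u^c).
\end{equation}
Each bidder has the same total under $u$ and $\bar u$. By induction,
\begin{equation}\label{eq:first}
L_u(x)=L_{\bar u}(x)\le dF(\bar u).
\end{equation}

Let $A$ consist of one top bidder of each $u^c$, so that $|A|\le1+x$. The $r$-th
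highest total outside $A$ is at least $\mu_{|A|+r}(\Omega)$. Put weights
$y_i\in[0,1]$ of sum $x$ on the highest bidders outside $A$, adding bidders with
zero values if needed. Then
\[\sum_iy_iu_i(\Omega)\ge\int_{|A|}^{|A|+x}\mu_{\lceil z\rceil}(\Omega)\,dz
\ge L_u(2x)-L_u(x).\]
These weights vanish on a top bidder of every $u^c$. Therefore
\[\sum_iy_iu_i(\Omega)\le\sum_cL_{u^c}(x)\le d\sum_cF(u^c).\]
Together with \eqref{eq:F} and \eqref{eq:first}, this proves \eqref{eq:key1}.

For \eqref{eq:key2}, Lemma~\ref{lem:split} and \eqref{eq:first} give
\[\sum_c\mu_1(\Omega|_k^c)-\mu_1(\Omega)\le L_u(C_k-1)\le L_u(x)\le dF(\bar u).\]
Add inequality \eqref{eq:key2} for each $u^c$, and use \eqref{eq:F}.
\end{proof}

To turn this into a rule, we need some bookkeeping. Each instantiation starts with
a {\em stock} $u(\omega)=t(\omega)$. To {\em move} an amount $z$ from $\omega$ to a
bundle $b\ni\omega$ is to announce $b$ on $\omega$ with probability $z/t(\omega)$,
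and to reduce $u(\omega)$ by $z$. This adds $z$ to the owner's bid on $b$ and lowers
no bid. Stock that is never moved is revealed in full. At $\omega$ it earns
$u(\omega)s(\omega)/t(\omega)$, where we read $s/t$ as $0$ if $t=0$.

We regard the stock as a profile in which only $o(\omega)$ values $\omega$, at
$u(\omega)$. We call $u_i(b)$ bidder $i$'s {\em holding} in $b$. At any stage, let
$a$ be a bidder with the largest holding in $\Omega$, and put
\[U=\sum_{o(\omega)\ne a}u(\omega)=\sum_\omega\mu^u_1(\omega)-\mu^u_1(\Omega),\qquad
Z=\sum_{o(\omega)=a}u(\omega)\frac{s(\omega)}{t(\omega)}.\]
Revealing $a$'s remaining stock earns $Z$. Since $s\le t$,
Lemma~\ref{lem:bench}(b) gives
\begin{equation}\label{eq:account}
\Sig\le(\text{total amount moved})+U+Z.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Proposition~\ref{prop:lower}. For the upper bound, we use the
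following {\em greedy rule}. Visit the non-unit bundles in any order. At $b$, let
$q(b)$ be the current second largest holding in $b$. Move $q(b)$ to $b$ from each
of the two largest holdings. The bundle $b$ then earns at least $q(b)$.

Let $G=\sum_bq(b)$, and let $u$ be the final stock. Holdings only decrease, so
$\mu^u_2(b)\le q(b)$ for non-unit $b$. For unit $b$, we have $\mu^u_2(b)=0$. Hence
$F(u)\le G$, and \eqref{eq:key2} gives $U\le DG$. The amount moved is $2G$. By
\eqref{eq:account},
\[\Sig\le(D+2)G+Z,\]
while the rule earns at least $G+Z$. The winner of $b$ bids at least half of the
amount moved to $b$, and revealed stock goes to a bidder with the highest value.
So the welfare is at least $W/2$.
\end{proof}

\section{Equal Sizes and Weighted Matching}

When all attributes have size $C$, we have $D=C-1$, and we can close the additive
gap as $k$ grows. For $C\ge3$, it is enough to treat the bundle $\Omega$ with more
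care.

\begin{theorem}\label{thm:equal}
If all $k$ attributes have size $C\ge3$, then
\[C-1\le P\le\rho,\qquad\text{where }\rho=\max\Big\{C-1,\ 2+\frac{C-1}{k}\Big\}.\]
A rule earning $\Sig/\rho$ can be found in polynomial time. In particular, $P=C-1$
if $C\ge4$ and $k\ge3$.
\end{theorem}
\begin{proof}
The lower bound is Proposition~\ref{prop:lower}. Run the greedy rule on all non-unit
bundles except $\Omega$. Let $G$ be the sum of the $q(b)$, let $u$ be the remaining
stock, and write $\mu_r=\mu^u_r(\Omega)$. Average \eqref{eq:chain} for $u$ over the
$k$ cyclic shifts of the order $1,\dots,k$. A bundle that reveals between $1$ and
$k-1$ attributes occurs for at most one shift. So
\[U\le\mu_2+(C-2)\mu_3+\frac{C-1}{k}\,G.\]

We can finish in two ways. Moving $\mu_2$ to $\Omega$ from each of the two largest
holdings gives total revenue at least $X=G+\mu_2$. Moving $\mu_3$ from each of the
second and third largest leaves $a$'s stock to be revealed, and gives at least
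$Y=G+\mu_3+Z$. By \eqref{eq:account}, and because $\rho-1\ge C-2\ge1$,
\[\Sig\le\Big(2+\frac{C-1}{k}\Big)G+\mu_2+(C-2)\mu_3+Z\le X+(\rho-1)Y.\]
The better of the two rules therefore earns at least $\Sig/\rho$.
\end{proof}

For binary attributes the answer is not $D=1$, and both bounds need a different
argument.

\begin{theorem}\label{thm:binary}
If all attributes are binary, then
\[\frac32\cdot\frac{m}{m+1}\le P\le\frac32.\]
The lower bound holds even with $\Clu$ in place of $\Sig$. A rule with revenue at
least $\frac23\Sig$ and welfare at least $W/2$ can be found in polynomial time.
\end{theorem}

The matching heuristic of \cite{GD} pairs instantiations that differ in one
attribute. We pair instantiations at any distance, and announce their {\em span},
the bundle that hides exactly the attributes on which they differ. The danger is
that two pairs have the same span, because a bundle collects only one second
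price. An uncrossing step, of the kind familiar from optimal transport, shows that
a matching of minimum length avoids this.

\begin{lemma}\label{lem:match}
Let all attributes be binary. Choose amounts $w(\omega)\le t(\omega)$ of total $T$,
such that no owner has more than $T/2$. In polynomial time, these amounts can be
moved to non-unit bundles so that each bundle used receives equal amounts from
exactly two owners. These bundles earn at least $T/2$.
\end{lemma}
\begin{proof}
Consider weights $z_{xy}\ge0$ on unordered pairs of instantiations with different
owners, such that $\sum_yz_{xy}=w(x)$ for all $x$. Such weights exist: lay out the
amounts on a circle of length $T$, with one arc for each owner, and match opposite
points. By linear programming, choose the weights to minimize
$\sum z_{xy}\,\mathrm{dist}(x,y)$, where $\mathrm{dist}$ is Hamming distance.

Suppose two different pairs $\{x,y\}$ and $\{x',y'\}$ of positive weight have the
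same span $b$, with $h$ hidden attributes. Each element of $b$ is at distance $h$
from exactly one other element of $b$. So the pairs are disjoint, and all four
distances between them are less than $h$. We may assume $o(x)\ne o(x')$ and
$o(y)\ne o(y')$. Indeed, if either fails, then both hold after exchanging the names
$x'$ and $y'$. Shifting a little weight from $\{x,y\}$ and $\{x',y'\}$ to $\{x,x'\}$
and $\{y,y'\}$ now reduces the objective, a contradiction.

So pairs of positive weight have distinct spans. For each pair, move $z_{xy}$ from
both $x$ and $y$ to their span.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
We take the better of revealing everything and a rule built from
Lemma~\ref{lem:match}. Both have welfare at least $W/2$, as in
Theorem~\ref{thm:main}. By Lemma~\ref{lem:bench}(a), it suffices that the second
rule earns either $W/2$ or $\frac23\Sig$.

If no bidder owns more than $W/2$ of the stock, apply Lemma~\ref{lem:match} to all
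of it. This earns at least $W/2$.

Otherwise some bidder $a$ owns more than half. Let $Y$ be the total stock of the
others. Apply Lemma~\ref{lem:match} to all of their stock and to an amount $Y$ of
$a$'s stock, chosen in increasing order of $s(\omega)/t(\omega)$. Reveal the rest of
$a$'s stock, which has total $W-2Y$. Let $S_1$ and $S_2$ be the revenues that the
chosen part and the rest of $a$'s stock would earn if revealed. The rule earns at
least $Y+S_2$, and Lemma~\ref{lem:bench}(b) says that $\Sig\le Y+S_1+S_2$. There are
two cases.
\begin{itemize}
\item If $S_1\le Y/2$, then $\Sig\le\frac32(Y+S_2)$.
\item If $S_1>Y/2$, then some chosen stock of $a$ has $s/t>1/2$, and hence so does
all the rest. Then $S_2\ge(W-2Y)/2$, so $Y+S_2\ge W/2$.
\end{itemize}

For the lower bound, let $\bar\omega$ be the complement of $\omega$. There is one
bidder for each $\omega$. She values $\omega$ at $2$, $\bar\omega$ at $1$, and
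everything else at $0$. Clustering the complementary pairs earns $3m/2$.

Take any disclosure rule, and let $p_b=\sum_\omega\varphi(\omega,b)$, so that
$\sum_bp_b=m$. A bundle $b\ne\Omega$ contains no complementary pair. So each
$\omega\in b$ creates the two bids $2\varphi(\omega,b)$ and $\varphi(\omega,b)$, and
no bidder is involved twice. Let $\varphi_1\ge\varphi_2$ be the two largest of these
probabilities, with $\varphi_2=0$ for a unit bundle. Then $b$ earns
$\max\{\varphi_1,2\varphi_2\}\le\varphi_1+\varphi_2\le p_b$. The bids on $\Omega$ are
at most $3$ each and sum to $3p_\Omega$. So $\Omega$ earns at most
$\min\{3,\frac32p_\Omega\}\le p_\Omega+1$. Hence $\Dis\le m+1$.
\end{proof}

\section{Deterministic Rules}

The rules above are randomized, while the schemes of \cite{GD} are not. We now show
that randomization accounts for only a constant factor of the worst-case ratio. We
have not optimized the constant.

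\begin{theorem}\label{thm:det}
For all attribute sizes, one can find in polynomial time a deterministic
disclosure rule that earns at least $\Sig/(K+7)$, where
$K=\min\{150\lceil D\rceil,\,6C_k\}$. With Proposition~\ref{prop:lower}, the
worst-case ratio for deterministic rules is $\Theta(D)$.
\end{theorem}
\begin{proof}
Let $\lambda$ range over the integer powers of $2$. A {\em $\lambda$-lot} is a set of
instantiations with one owner whose $t$-values have a sum in $[\lambda,2\lambda)$. A
set with one owner contains a $\lambda$-lot if and only if its $t$-values below
$2\lambda$ sum to at least $\lambda$. In that case one is found by taking a single
value in $[\lambda,2\lambda)$, or else by adding up values below $\lambda$.

Visit the non-unit bundles in any order. At $b$, let $q(b)$ be the largest $\lambda$
such that the unassigned instantiations in $b$ contain $\lambda$-lots of two
different owners. Assign two such lots to $b$. Put $q(b)=0$ if there is no such
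$\lambda$, or if $b$ is a unit bundle. Reveal the instantiations that are left, and
let $u$ be their stock. With $G=\sum_bq(b)$, the amount moved is at most $4G$, and
the rule earns at least $G+Z$. We output the better of this rule and hiding
everything, which earns $\mu^v_2(\Omega)$.

Call bidder $i$ {\em large} in $b$ if $u_i(b)>2q(b)$, and {\em small} otherwise. Two
large bidders cannot have holdings in the same interval $[\lambda,2\lambda)$. This
is clear for unit bundles. For other bundles, the two holdings would be lots with
$\lambda>q(b)$ that were available when $b$ was visited. So if a set of large
bidders has largest holding $h$, then
\begin{equation}\label{eq:geo}
\text{its total is at most }3h,\quad
\text{and its total without the top three is at most }h/2.
\end{equation}
Let $S(b)$ be the total holding of the small bidders in $b$. It is $0$ for unit
bundles. By \eqref{eq:geo}, $U\le S(\Omega)+3\mu^v_2(\Omega)$. We will show that
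$S(\Omega)\le KG$. Then \eqref{eq:account} gives
\[\Sig\le(K+4)G+Z+3\mu^v_2(\Omega),\]
and the theorem follows.

Let $N_b(x)$ be the sum of the $x$ largest holdings of small bidders in $b$, so that
$N_b(x)\le2xq(b)$. Suppose $b$ hides attribute $j$. A bidder is {\em promoted} in a
child $b|_j^c$ if she is small in $b$ and large in that child. Let $h_c$ be the
largest holding in this child of a bidder promoted there, or $0$ if there is none.
As in Lemma~\ref{lem:split}, $\sum_ch_c\le N_b(C_j)$. By \eqref{eq:geo},
\begin{equation}\label{eq:step}
S(b)\le\sum_cS(b|_j^c)+3N_b(C_j).
\end{equation}
Applying this along any fixed order of the attributes gives $S(\Omega)\le6C_kG$.

For the other bound, let $E=\lceil D\rceil$ and $x_j=2^jE$, so that $x_j\ge C_j$. For
$b$ and $j$ as above, we claim that
\begin{equation}\label{eq:rec}
N_b(3x_{j+1})\le N_b(3x_j)+\tfrac12N_b(x_j)+6x_{j+1}\sum_cq(b|_j^c).
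\end{equation}
Consider the at most $3x_{j+1}$ bidders counted on the left. At most $3x_j$ of them
are among the top three promoted bidders of some child, and the first term covers
these. The others hold at most $\sum_ch_c/2$ in total in the children where they
are promoted, by \eqref{eq:geo}. The second term covers this. Each of them holds at
most $2q(b|_j^c)$ in a child where she is small, and the third term covers this.

Put $n_j(b)=2^{-j}N_b(3x_j)$. Let $\ell(b)$ be the last attribute that $b$ reveals,
with $\ell(\Omega)=0$. For $j=\ell(b)+1$ we have $n_j(b)\le6Eq(b)$. For
$\ell(b)<j\le k$, inequality \eqref{eq:rec} gives
\[n_{j+1}(b)\le\tfrac34n_j(b)+6E\sum_cq(b|_j^c).\]
We sum this recurrence over $j$, and then over $b$. Every bundle other than $\Omega$
can be written as $b|_j^c$ with $j>\ell(b)$ in exactly one way, so
\begin{equation}\label{eq:sum}
\sum_b\sum_{j=\ell(b)+1}^kn_j(b)\le
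24E\sum_b\Big(q(b)+\sum_{j=\ell(b)+1}^k\sum_cq(b|_j^c)\Big)\le48EG.
\end{equation}

Now choose a uniformly random set $J$ of attributes. In a first pass, reveal $J$ in
increasing order. In a second pass, reveal the other attributes in decreasing
order. Apply \eqref{eq:step} at every split and take expectations.
\begin{itemize}
\item The first pass splits $b$ by $j$ only if $j>\ell(b)$. It then does so with
probability $2^{-j}$, since the event prescribes $J\cap\{1,\dots,j\}$. By
\eqref{eq:sum}, these splits contribute at most $144EG$.
\item The second pass splits $b$ only by its last hidden attribute $j$, and again
with probability $2^{-j}$. This contributes at most $2^{-j}\cdot6x_jq(b)=6Eq(b)$.
\end{itemize}
Hence $S(\Omega)\le150EG$.
\end{proof}

\section{Future Research}

Theorem~\ref{thm:main} leaves an additive gap of $2$. Theorem~\ref{thm:binary} shows
that $P$ can exceed $D$, but we do not know whether it can when $D$ is large. The
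best constant for deterministic rules is open even for binary attributes, where
our bound is $19$. A class between the two models also deserves study: the
auctioneer publishes an ordered list of natural bundles, and announces the first
one that matches the visitor. Such lists are easy to explain to advertisers, and
we do not know whether they lose only a factor $O(D)$. Finally, all our rules use
the bidders' valuations. It is open how much of the benefit of overlap remains when
only a prior is known.

\end{document}
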